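# Sharp Bounds for Spatio-Temporal Causal Inference: An Unmeasured Confounder Matters Only Through Its Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatio-temporal causal inference can accommodate arbitrary spillover and carryover by treating the data as one trajectory, provided that no confounder is unmeasured. We determine what the trajectory reveals when this condition fails. For every stationary ergodic law of the data satisfying overlap, and every stationary ergodic law of the confounder, we characterize the closure of the set of compatible causal effects. It depends on the confounder through a single number, its entropy rate $h$. The result covers point-pattern treatments, multi-period interventions, vectors of heterogeneous effects, and any bound on the influence of the confounder on treatment assignment. The set shrinks linearly in $h$, with an explicit slope for one-period interventions. Under a domination condition, its endpoints can be estimated from one trajectory to any prescribed accuracy without a parametric model. When entropy is instead measured per pixel of an unbounded region, simultaneous spillover changes the worst-case order from $h$ to $\sqrt h$.

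## 1 Introduction

Many studies of conflict, pollution and disease observe a single region over a long period. Papadogeorgou et al. (2022) showed that the effects of stochastic interventions can be estimated from such data without restricting interference. Zhou, Imai, Lyall and Papadogeorgou (2024) extended the approach to conditional average treatment effects (CATEs). Both papers require treatment to be unconfounded given the observed history.

This requirement is hard to defend. The conclusions of Zhou et al. about airstrikes in Iraq withstand a distortion of the propensity score by a factor of at most $\Gamma=1.16$. Their sensitivity analysis, however, ignores how the confounder evolves. A season, a rarely changing military strategy and a daily intelligence report are very different threats. Zhou et al. observe that unmeasured dynamics are harmless if the history captures them. This leaves open which dynamics are captured, and how much bias the others can cause.

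We answer both questions for stationary ergodic processes. Suppose that the law of the observed data and the law of the confounder are both known exactly, but their dependence is not. Our main result, Theorem 1, characterizes the resulting identified set. In the limit of large $n$, it consists of the effects obtained by adjusting $n$ periods of data for one *static* variable that shares at most $nh$ nats of information with them. Here $h$ is the entropy rate of the confounder. Thus, a slowly switching regime, a sequence of rare independent shocks and a deterministic chaotic system give the same sharp bounds whenever their entropy rates agree.

We then show that the bounds close at rate $h$, uniformly in $\Gamma$ (Theorem 2), and that they can be estimated (Theorem 3). The linear rate relies on the ordering of time. With spillover among infinitely many simultaneous treatments, the rate becomes $\sqrt h$ (Theorem 4).

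The main difficulty is sharpness. Given an arbitrary confounder, we must construct a time-homogeneous mechanism that uses only its past, respects $\Gamma$, and reproduces the observed law exactly. An approximate match does not suffice, because a long trajectory would reveal the discrepancy. We combine random coding with a sequential correction that removes the discrepancy while preserving $\Gamma$. Sinai's factor theorem then embeds the construction in the given confounder.

**Related Literature.** The single-trajectory formulation follows Bojinov and Shephard (2019) and the two papers above. Christiansen et al. (2022) allow latent confounders that are constant in time or in space, without interference. Schur and Peters (2024) treat spectrally sparse confounders in a linear model, and Faruque et al. (2026) use proxies. These works give sufficient conditions for identification. Bounds under the sensitivity model of Tan (2006) have been derived for independent units (Dorn and Guo, 2023), longitudinal studies (Tan, 2025) and decision processes with memoryless confounding (Kallus and Zhou, 2020). They do not characterize what a given law of the confounder implies.

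The closest work is Jiang, Wei and Kocaoglu (2023), who propose confounder entropy as a sensitivity parameter for independent discrete observations. They constrain the mutual information between the treatment and a potential outcome. When all cell probabilities are positive, this gives intervals of length of order $\sqrt h$. We obtain the sharp set, of order $h$, under arbitrary temporal dependence and interference.

Several of our tools are classical. That a zero-entropy process cannot improve prediction from an infinite past is a form of Pinsker's formula, related to the disjointness theory of Furstenberg (1967). Our random coding step is the soft covering argument of Wyner (1975), Han and Verdú (1993) and Cuff (2013). We also use the sequential regressions of Bang and Robins (2005), concave envelopes as in Kamenica and Gentzkow (2011), and universal prediction as in Ryabko (2009).

## 2 The Proposed Framework

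### 2.1 Setup

Each period $t\in\mathbb Z$ produces, in order, an unmeasured variable $U_t$, a treatment $W_t\in\mathcal W$, and a variable $Z_t$ that collects outcomes and measured covariates. All take values in standard Borel spaces, so each may be an entire point pattern or surface. Let $O_t=(W_t,Z_t)$, and write $H_t=(\dots,O_{t-1},O_t)$ and $\bar U_t=(\dots,U_{t-1},U_t)$. The laws of the processes $O$ and $U$ are $P$ and $\nu$.

We write $\mathrm{Ent}$, $I$ and $\mathrm{KL}$ for Shannon entropy, mutual information and Kullback–Leibler divergence, in nats. Total variation distance is $\|\cdot\|$, and $|\cdot|$ is the maximum norm. The *entropy rate*, or Kolmogorov–Sinai entropy, of the confounder is

$$
h(\nu)=\sup_A\lim_{n\to\infty}\frac1n\mathrm{Ent}(A_1,\dots,A_n)\in[0,\infty],
$$

where the supremum is over finite-valued processes $A_t=a(\bar U_t)$. Periodic and quasi-periodic processes have $h=0$. A regime with $k$ states that switches in a fraction $u$ of periods has $h\le u\log(ek/u)$. A Gaussian autoregression has $h=\infty$.

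### 2.2 Causal estimands

Let $Y_t=y(H_t)\in[0,1]$ be an outcome summary. For $w\in\mathcal W^M$, let $Y_t(w)$ be its potential value when the last $M$ treatments are set to $w$ and earlier treatments keep their realized values. Thus $Y_t=Y_t(W_{t-M+1},\dots,W_t)$. Apart from measurability, the dependence on $w$ is unrestricted. For a stochastic intervention $F$ on $\mathcal W$, define

$$
\theta=\mathbb E\int Y_t(w)\,F^{\otimes M}(dw).
$$

This is the mean of the time-averaged estimand of Papadogeorgou et al. (2022).

We fix finitely many pairs $(F,y)$ and regard $\theta$ as a vector, writing formulas for one coordinate. This covers the CATE of Zhou et al. (2024). Take $y$ to be a rescaled coefficient, assumed bounded, from the regression of pixel-level counts on pre-intervention moderators. The mean CATE coefficients are then linear contrasts of $\theta$.

### 2.3 Assumptions

Let $e_t$ be the law of $W_t$ given $H_{t-1}$, and let $e_t^*$ be its law given $(H_{t-1},\bar U_t)$. Two measures $e,e'$ are *within* $\Gamma$ of each other if $\Gamma^{-1}e\le e'\le\Gamma e$. Fix $\delta\in(0,1]$ and $\Gamma\in(1,\infty)$.

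**Assumption 1.** The process $(U,O)$ is stationary, and $P$ and $\nu$ are ergodic.

**Assumption 2.** For $t-M<j\le t$, the treatment $W_j$ is independent of $Y_t(\cdot)$ given $(H_{j-1},\bar U_j)$.

**Assumption 3.** Almost surely, $\delta F\le e_t$, and $e_t^*$ is within $\Gamma$ of $e_t$.

Assumptions 2 and 3 are the overlap condition and sensitivity model of Zhou et al. Assumption 1 is additional. It makes $P$ recoverable from one infinite trajectory, and it imposes no Markov property or mixing rate. The confounder may respond to past treatments and outcomes.

Define the weights $\rho_t=(dF/de_t)(W_t)$ and $\rho_t^*=(dF/de_t^*)(W_t)$, and put $R_j=\rho_1\cdots\rho_j$ and $R_j^*=\rho_1^*\cdots\rho_j^*$. Integrating out $W_M,\dots,W_1$ in turn under Assumption 2 gives

$$
\theta=\mathbb E[R_M^*Y_M].\tag{1}
$$

An analysis that ignores $U$ targets $\Psi=\mathbb E[R_MY_M]$.

Any stationary joint law of $(U,O)$ arises from a model satisfying Assumption 2. To see this, express each variable as a function of its predecessors and a fresh uniform error, and define potential outcomes by substitution. Therefore, for a fixed $P$ satisfying $\delta F\le e_t$, the *identified set* is

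$$
\Theta(\nu)=\{\mathbb E[R_M^*Y_M]:\ O\sim P,\ U\sim\nu,\ \text{Assumptions 1 and 3 hold}\}.
$$

## 3 Sensitivity analysis to a dynamic confounder

We first characterize $\Theta(\nu)$, then study its size, and finally estimate its endpoints. The appendix contains the proofs.

### 3.1 The sharp identified set

Fix $n\ge M$. An *$n$-period explanation* of $P$ is a joint law $Q$ of $H_n$ and a standard Borel variable $\xi$ such that:

1. $H_n$ has its law under $P$, and $\xi$ is independent of $H_0$;
2. for $1\le t\le n$, the law $e_t^\xi$ of $W_t$ given $(\xi,H_{t-1})$ is within $\Gamma$ of $e_t$.

Its *cost* is $J(Q)=I_Q(\xi;H_n)$. Its *value* is the effect obtained by adjusting for $\xi$:

$$
\psi(Q)=\frac1{n-M+1}\sum_{t=M}^n\psi_t(Q),\qquad
\psi_t(Q)=\mathbb E_Q\Big[Y_t\prod_{j=t-M+1}^t\frac{dF}{de_j^\xi}(W_j)\Big].
$$

Define

$$
\Theta_n(h)=\{\psi(Q):J(Q)\le nh\}.
$$

This set is convex. Indeed, choosing between two explanations by a coin toss, and recording the toss in $\xi$, averages both values and costs. The *trivial* explanation, with $\xi$ constant, has value $\Psi$ and cost zero.

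**Theorem 1.** *Let $P$ and $\nu$ be stationary and ergodic, suppose that $\delta F\le e_t$, and let $h=h(\nu)\in[0,\infty]$. For every $n\ge M$:*

*(a) $\Theta(\nu)\subseteq\Theta_n(h)$;*

*(b) every point of $\Theta_n(h)$ is within distance $(M-1)/n$ of the closure of $\Theta(\nu)$.*

*Consequently,*

$$
\overline{\Theta(\nu)}=\bigcap_{n\ge M}\overline{\Theta_n(h)},
$$

*a compact convex set that depends on $\nu$ only through $h$. For $M=1$ it equals $\overline{\Theta_1(h)}$. The same conclusions hold if the confounder is required to be exogenous, meaning that $U_{t+1}$ is independent of $H_t$ given $\bar U_t$.*

Since $\Theta_n(h)$ increases with $h$, knowing the entire law of the confounder is worth no more than knowing that its entropy rate is at most $h(\nu)$. The case $h=\infty$ gives the sharp set when only $\Gamma$ is specified. The theorem is joint over all coordinates of $\theta$. It therefore describes when all CATE coefficients can be brought to zero simultaneously, a question that Zhou et al. address one coefficient at a time.

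### 3.2 Size of the identified set

Define the sequential regressions of the observed data by $v_M=Y_M$ and, for $j=M,\dots,1$,

$$
m_j(H_{j-1},W_j)=\mathbb E[v_j\mid H_{j-1},W_j],\qquad v_{j-1}=\int m_j(H_{j-1},w)\,F(dw).
$$

Let $G_t$ be the sum over $j=1,\dots,M$ of the weighted residuals $R_j(v_j-m_j)$, each shifted in time so that its last period is $t$. For $M=1$, this is $G_t=\rho_t(Y_t-\mathbb E[Y_t\mid H_{t-1},W_t])$.

**Theorem 2.** *Under the conditions of Theorem 1:*

*(a) Every $\theta\in\Theta(\nu)$ satisfies $|\theta-\Psi|\le M(M+1)\delta^{-M}h$, whatever the value of $\Gamma$.*

*(b) Fix a coordinate. Suppose that, with positive probability, $G_0\ne0$ and $e_0$ is not a point mass. Then there is $c_0>0$, not depending on $\nu$, such that the closure of the identified set for that coordinate contains*

$$
[\Psi-c_0\min(h,1),\ \Psi+c_0\min(h,1)].
$$

For $M=1$, the condition in (b) says that neither the treatment nor the outcome under intervention is perfectly predictable. Under the condition in (b), the effect is point identified exactly when $h=0$.

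The linear rate has a simple explanation. To cause bias, a confounder must move both the treatment and what follows it. The bias is of the order of the product of these two movements, while the information that they reveal is of the order of the sum of their squares. In the long run, a confounder cannot reveal information faster than it generates it.

### 3.3 Two-step estimation procedure

Fix a contrast vector $c$, and let $\bar\tau_n(h)=\sup\{c^\top\theta:\theta\in\Theta_n(h)\}$. By Theorem 1, this is an upper bound on the contrast, and it exceeds the sharp bound by at most $\sum_k|c_k|\,(M-1)/n$. Lower bounds follow by changing the sign of $c$.

For a history $H$ and a law $p$ of the next $n$ observations, define

$$
\phi_\lambda(H,p)=\sup_Q\{c^\top\psi(Q)-\lambda J(Q)/n\}.
$$

The supremum is over finite-cost explanations of the law that fixes $H_0=H$ and draws $(O_1,\dots,O_n)$ from $p$. Let $p_t$ be the law of $(O_{t+1},\dots,O_{t+n})$ given $H_t$.

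**Proposition 1.** *For $0<h<\infty$,*

$$
\bar\tau_n(h)=\inf_{\lambda\ge0}\{\lambda h+\mathbb E\,\phi_\lambda(H_0,p_0)\}.
$$

Consider one coordinate with $M=n=1$. For a law $q$ of $O_1$, let $e_q$ be its treatment marginal and let $m_q(w)=\mathbb E_q[Y_1\mid W_1=w]$. Let $\mathcal Q(p)$ be the set of laws $q$ with bounded density $dq/dp$ and with $e_q$ within $\Gamma$ of $e_p$. Then $\phi_\lambda$ is the concave envelope on $\mathcal Q(p)$, evaluated at $p$, of $q\mapsto\int m_q\,dF-\lambda\,\mathrm{KL}(q\,\|\,p)$. This yields the exact bias per nat.

**Corollary 1.** *Let $M=1$, and let $\bar\theta(h)$ be the sharp upper bound on one coordinate. Then $\bar\theta(h)\le\Psi+\kappa h$ for all finite $h$, and $\{\bar\theta(h)-\Psi\}/h\to\kappa$ as $h\downarrow0$, where*

$$
\kappa=\operatorname*{ess\,sup}_{H_0}\ \sup_{q\in\mathcal Q(p_0)}
\frac{\int(1-de_q/de_{p_0})(m_q-m_{p_0})\,dF}{\mathrm{KL}(q\,\|\,p_0)},\qquad \frac00:=0.
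$$

For estimation we add a domination condition. For point patterns, the reference law may be that of a Poisson process.

**Assumption 4.** There is a known probability $\mu_0$ with $\mathbb E\,\mathrm{KL}\{P(O_1\in\cdot\mid H_0)\,\|\,\mu_0\}<\infty$. The constant $\delta$ is known, and $Y_t$ depends on finitely many recent observations.

In the first step, we estimate $p_t$ from $O_1,\dots,O_t$ by the Bayesian mixture $\hat p_t$ of finite-memory histogram models defined in Appendix D.3. In the second step, we compute

$$
\hat\tau_T=\inf_{\lambda\ge0}\Big\{\lambda h+\frac1T\sum_{t=1}^T\phi_\lambda(H_t,\hat p_t)\Big\}.
$$

Observations before time 1 are replaced by a fixed value wherever they are needed.

**Theorem 3.** *Under the conditions of Theorem 1 and Assumption 4, for each $n\ge M$ and $0<h<\infty$, we have $\hat\tau_T\to\bar\tau_n(h)$ in probability as $T\to\infty$.*

## 4 Replication across space

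A confounder can have large entropy per period but little entropy per pixel. To study this case, index the variables by cells $i=(t,s)\in\mathbb Z\times\mathbb Z^2$, and let $(U,O)$ be stationary under all shifts. The histories $H_t$ and $\bar U_t$ now contain all cells up to time $t$. Define the entropy per cell, again denoted by $h$, as in Section 2.1 with $\mathrm{Ent}(A_i:i\in\Lambda)/|\Lambda|$ over growing cubes $\Lambda$.

We use the structural model of Section 2.3. Assume that, given $(H_{t-1},\bar U_t)$, the treatments of period $t$ are independent across pixels, with laws $e_i^*\ge\delta F$. The independence holds for a Poisson process with an unmeasured intensity. Outcomes may depend on all current and past treatments. Drawing the treatments in a finite set $D$ of cells from $F$, with all other mechanisms unchanged, gives an outcome $Y\in[0,1]$ the mean

$$
\theta=\mathbb E\Big[Y\prod_{i\in D}\frac{dF}{de_i^*}(W_i)\Big].
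$$

Let $\mathcal P_i$ be generated by $H_{t-1}$ and the treatments of period $t$ at pixels that precede $s$ lexicographically. Let $e_i$ be the law of $W_i$ given $\mathcal P_i$. Define $\Psi$ by the same formula with $e_i$ in place of $e_i^*$.

**Theorem 4.** *(a) In this model, $|\theta-\Psi|\le|D|\,\delta^{-|D|}\sqrt{2h}$.*

*(b) There is an absolute constant $c_0>0$ with the following property. For every integer $r\ge1$, there are two such models with $\delta=1/4$ and $|D|=1$, the same observed law, and the same confounder law of entropy $h=(\log2)/r$, whose values of $\theta$ differ by at least $c_0\sqrt h$.*

Part (a) identifies effects under confounders that vary in both space and time. For example, any measurable function of a purely spatial field and a purely temporal process has $h=0$, whatever their dimensions. The reason is that quantized versions of the two carry $O(n^2)$ nats in a cube of $n^3$ cells. Part (b) shows why the linear rate is lost: a shock shared by neighboring outcomes can be indistinguishable from their joint response to neighboring treatments.

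## 5 Discussion

We have shown that, in a single stationary trajectory, all knowledge about the law of an unmeasured confounder reduces to one sensitivity parameter. An analyst can therefore report, next to $\Gamma$, how many nats per period are needed to explain away a finding.

Three limitations remain. First, we assume stationarity and ergodicity, which Zhou et al. do not. Second, the mechanisms that approach the bounds depend on the past of the confounder in complicated ways. Restricting their memory or smoothness could narrow the bounds, particularly when $h=\infty$. Third, Theorem 3 establishes consistency only. Convergence rates, confidence intervals and efficient computation require further work.

# Supplementary Appendix

## A Preliminary results

We use the following result of Sinai (1964); see also Ornstein and Weiss (1975). It is the theorem on independent partitions for endomorphisms, applied to the map $\bar U_0\mapsto\bar U_{-1}$.

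**Theorem A.1 (Sinai).** *Let $U$ be stationary and ergodic. For any law on a finite set with entropy less than $h(\nu)$, there is a measurable function $a$ such that the variables $a(\bar U_t)$, $t\in\mathbb Z$, are i.i.d. with that law.*

If two laws $Q,Q'$ of a pair have conditional kernels $k,k'$, the triangle inequality gives

$$
\mathbb E_Q\|k-k'\|\le2\|Q-Q'\|.\tag{A.1}
$$

**Lemma A.1.** *If $(U,O)$ is stationary, then $I(\bar U_0;O_0\mid H_{-1})\le h(\nu)$.*

**Proof.** For finite-valued $A_t=a(\bar U_t)$, stationarity and the chain rule give

$$
nI(A_0;O_0\mid H_{-1})\le\sum_{t=1}^nI(A_1,\dots,A_n;O_t\mid H_{t-1})\le\mathrm{Ent}(A_1,\dots,A_n).
$$

Hence $I(A_0;O_0\mid H_{-1})\le h(\nu)$. Let $A_0$ run through refining quantizations that generate $\sigma(\bar U_0)$, and apply monotone convergence. ∎

The formula for $\psi_t$ makes sense for any law of $(\xi,H_\ell)$ under which the weights exist, and its value lies in $[0,1]$.

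**Lemma A.2.** *If the weights are at most $B\ge1$ under two laws $Q,Q'$ of $(\xi,H_\ell)$, then*

$$
|\psi_t(Q)-\psi_t(Q')|\le(1+2MB^M)\|Q-Q'\|.
$$

**Proof.** The value $\psi_t(Q)$ is the mean of $Y_t$ under the law $Q^F$ that replaces the treatment kernels at times $t-M+1,\dots,t$ by $F$. We have $Q^F\le B^MQ$. Let $k_j,k_j'$ be the kernels of $Z_j$ given $(\xi,H_{j-1},W_j)$. Coupling step by step gives

$$
\|Q^F-Q'^F\|\le\|Q-Q'\|+\sum_{j=t-M+1}^t\mathbb E_{Q^F}\|k_j-k_j'\|.
$$

Now apply (A.1). ∎

The next lemma turns an approximate explanation into an exact one. It does not require stationarity.

**Lemma A.3 (Sequential correction).** *Let $P,P'$ be laws of $H_\ell$ with the same marginal for $H_0$. Let $Q'$ be a law of $(\xi,H_\ell)$ with marginal $P'$ and with $\xi$ independent of $H_0$. Suppose that its treatment kernels $e_t^\xi$ are all within $\Gamma$ of those of $P$, or all within $\Gamma$ of those of $P'$. Then $P$ has an $\ell$-period explanation $Q$, with the same law of $\xi$, such that*

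$$
J(Q)\le I_{Q'}(\xi;H_\ell),\qquad\|Q-Q'\|\le C_\Gamma\,\ell\,\|P-P'\|^{1/6},
$$

*where $C_\Gamma$ depends only on $\Gamma$.*

**Proof.** Put $\eta=\|P-P'\|^{1/6}$. If $\eta=0$, take $Q=Q'$. If $\eta$ exceeds a threshold depending only on $\Gamma$, take $\xi$ independent of $H_\ell$. We may therefore assume that $\eta$ is positive and small. Constants in $O(\cdot)$ depend only on $\Gamma$.

*Construction.* Draw $(\xi,H_\ell')\sim Q'$, set $H_0=H_0'$, and process $W_1',Z_1',\dots,W_\ell',Z_\ell'$ in order. Suppose that all variables so far have been copied. Let $k,k'$ be the kernels of the next variable under $P,P'$ at the common history. We choose below a function $\chi$ with values in $[0,1]$, not depending on $\xi$, such that $\chi k'\le k$. Copy the next value $o$ with probability $\chi(o)$. Otherwise reject it, draw a replacement from the normalization of $k-\chi k'$, and draw all later variables from the kernels of $P$.

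Given that no rejection has occurred and given the history, the next primed variable has law $k'$. The new variable therefore has law $\chi k'+(k-\chi k')=k$. Thus $H_\ell\sim P$. Let $Q$ be the law of $(\xi,H_\ell)$. The construction does not use $\xi$, so the data processing inequality gives the bound on $J(Q)$.

*Choice of $\chi$.* For $Z_t$, take $\chi k'=k\wedge k'$. The rejection probability is $\|k-k'\|$.

For $W_t$, write $e,e'$ for the two kernels. If $\|e-e'\|>\eta^5$, take $\chi=0$. Otherwise, let $f,f'$ be their densities with respect to $e+e'$, and take

$$
\mathcal G=\{|f'-f|\le\eta^2f\},\qquad\chi=(1-\eta)(f/f')1_{\mathcal G}.
$$

Then $\chi\le1$ and $\chi e'=(1-\eta)1_{\mathcal G}\,e\le e$.

*The bound $\Gamma$.* After a rejection, or when $\chi=0$, the new treatment has law $e$ given $\xi$. Consider the remaining case. Markov's inequality gives $e(\mathcal G^c)\le2\eta^3$, so $e'(\mathcal G^c)\le3\eta^3$. Since $e'$ is an average of the kernels $e^\xi$, either hypothesis implies $e^\xi\le\Gamma^2e'$. On $\mathcal G$, we have

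$$
\chi=1-\eta+O(\eta^2),\qquad\Gamma^{-1}-O(\eta^2)\le de^\xi/de'\le\Gamma+O(\eta^2).
$$

The rejection probability is therefore $\eta+O(\eta^2)$ under both $e^\xi$ and $e'$. The ratio of these two probabilities is $\gamma(\xi)=1+O(\eta)$.

Given $\xi$, the new treatment has law $\chi e^\xi+\gamma(\xi)(e-\chi e')$. Its density with respect to $e$ is

$$
(1-\eta)\,de^\xi/de'+\eta\,\gamma(\xi)\ \text{ on }\mathcal G,\qquad\gamma(\xi)\ \text{ on }\mathcal G^c.
$$

The first expression lies between $\Gamma^{-1}+\eta(1-\Gamma^{-1})-O(\eta^2)$ and $\Gamma-\eta(\Gamma-1)+O(\eta^2)$. For small $\eta$, both expressions lie in $[\Gamma^{-1},\Gamma]$. The law of $W_t$ given $(\xi,H_{t-1})$ is a mixture of this kernel and $e$, so it is within $\Gamma$ of $e$.

*Distance.* By (A.1) and Markov's inequality, the probability of a first rejection at $W_t$ is at most $2\eta+2\eta^6/\eta^5$. At $Z_t$ it is at most $2\eta^6$. Hence $\|Q-Q'\|\le6\ell\eta$. ∎

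## B Proof of Theorem 1

### B.1 Proof of part (a)

Take a joint law in the definition of $\Theta(\nu)$. Draw $H_0\sim P$ and, independently, a vector $\xi=(\xi_1,\dots,\xi_n)$ of independent uniforms. Use $\xi_1$ to generate $\bar U_1$ from its conditional law given $H_0$. For $t\ge2$, use $\xi_t$ to generate $U_t$ from its conditional law given $(\bar U_{t-1},H_{t-1})$. Generate each $O_t$ from its conditional law given $(\bar U_t,H_{t-1})$, using separate randomness.

This reproduces the law of $(\bar U_n,H_n)$. The kernel of $O_t$ given $(\xi,H_{t-1})$ equals its kernel given $(\bar U_t,H_{t-1})$. We therefore obtain an explanation with $e_t^\xi=e_t^*$, whose value is $\theta$ by (1). By Lemma A.1, its cost is

$$
\sum_{t=1}^nI(\xi;O_t\mid H_{t-1})=nI(\bar U_0;O_0\mid H_{-1})\le nh.\qquad∎
$$

### B.2 Proof of part (b)

If $h=0$, then $\Theta_n(h)=\{\Psi\}$, and this value is attained by taking $U$ independent of $O$. Suppose that $h>0$, and let $Q$ be an explanation with $J(Q)\le nh$.

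**Step 1: Reduction to a finite variable.** Replacing $\xi$ by a finite-valued function of it gives an explanation of finite and no greater cost. The new weight at time $t$ is the conditional expectation of the old weight given the new variable and $(H_{t-1},W_t)$. Indeed, each of the two weights converts integration over $W_t$ into integration against $F$. By bounded martingale convergence, the values converge to $\psi(Q)$ along refining quantizations. Mixing with the trivial explanation, with small probability, then makes the cost strictly less than $nh$.

We may thus assume that $\xi$ has a law $\mu$ with finite support and that $J:=J(Q)<nh$. Put $L(x,H_n)=Q(\xi=x\mid H_n)/\mu(x)$. This function is bounded by a constant $N$, and

$$
\sum_x\mu(x)L(x,H_n)=1,\qquad\mathbb E_P[L(x,H_n)\mid H_0]=1.\tag{A.2}
$$

The function $g(H_n)=\sum_x\mu(x)L\log L$ takes values in $[0,\log N]$ and has mean $J$. Fix

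$$
J/n<a_1<a_2<a_3<a_4<h.
$$

**Step 2: Repetition.** For a large integer $K$, put $\ell=n(Kn+1)$. Define $nK$ disjoint *segments* $(s_{ji},s_{ji}+n]$ of $\{1,\dots,\ell\}$ by

$$
s_{ji}=j+(jK+i)n,\qquad0\le j<n,\quad0\le i<K.
$$

The offsets $j$ are needed because the $n$th power of the time shift $\mathsf S$ need not be ergodic. Let $\bar g$ be the $L^1(P)$ limit of $K^{-1}\sum_{i<K}g\circ\mathsf S^{in}$. It is invariant under $\mathsf S^n$, so stationarity gives $K^{-1}\sum_ig\circ\mathsf S^{s_{ji}}\to\bar g\circ\mathsf S^j$ in $L^1(P)$. The average of these limits over $j$ is invariant under $\mathsf S$ and hence equals $J$. Therefore

$$
\frac1\ell\sum_{j,i}g(H_{s_{ji}+n})\to\frac Jn\quad\text{in }L^1(P)\text{ as }K\to\infty.\tag{A.3}
$$

Call a segment *active* if the sum of $g$ over earlier segments is at most $a_1\ell$. This is determined by the observed history at the start of the segment. By (A.3), all segments are active with probability tending to one. For $x=(x_{ji})$, define

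$$
L^\circ(x,H_\ell)=\prod_{\text{active }(j,i)}L(x_{ji},H_{s_{ji}+n}),\qquad Q_x=L^\circ(x,\cdot)\,P.
$$

By (A.2) and iterated conditioning, $Q_x$ is a probability with the same $H_0$-marginal as $P$. In an active segment, its kernels are those of $Q$ given $\xi=x_{ji}$, shifted in time. Elsewhere they are those of $P$. Its treatment kernels are thus within $\Gamma$ of those of $P$.

Let $Q^\circ$ draw $x\sim\mu^{\otimes nK}$ and then $H_\ell\sim Q_x$. By (A.2), its $H_\ell$-marginal is $P$.

Let $\psi^\circ$ denote the average of $\psi_t$ over times $t$ whose window $\{t-M+1,\dots,t\}$ lies in a segment. If every segment were always active, $\psi^\circ(Q^\circ)$ would equal $\psi(Q)$. The two constructions agree on the event that all segments are active, and the weights are at most $\Gamma/\delta$. Hence

$$
\psi^\circ(Q^\circ)\to\psi(Q).\tag{A.4}
$$

Under $Q^\circ$ and given $H_\ell$, the terms $\log L$ of the active segments are independent. Their means are the corresponding values of $g$, which sum to at most $a_1\ell+\log N$. Each satisfies $\mathbb E[e^{|\log L|}\mid H_\ell]\le N+1$. Chernoff's bound therefore shows that $Q^\circ(L^\circ>e^{a_2\ell})$ is exponentially small in $\ell$.

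**Step 3: Compression and exact correction.** Choose a finite-valued variable $\zeta$ with entropy $a_4$, and let $\pi$ be the law of $\ell$ independent copies. Call its values $b$ *labels*. Both $\pi\{b:\pi_b>e^{-a_3\ell}\}$ and $\max_b\pi_b$ are exponentially small in $\ell$.

Draw $x^b\sim\mu^{\otimes nK}$ independently for each label. Let $Q'$ draw $b\sim\pi$ and then $H_\ell\sim Q_{x^b}$. Its marginal $P'$ has density $\bar L=\sum_b\pi_bL^\circ(x^b,H_\ell)$ with respect to $P$.

Write $\bar L=\bar L_1+\bar L_2$, where $\bar L_1$ keeps the terms with $\pi_b\le e^{-a_3\ell}$ and $L^\circ\le e^{a_2\ell}$. Take expectations over $(x^b)$ and an independent $H_\ell\sim P$. Then $\mathbb E[\bar L\mid H_\ell]=1$, and

$$
\operatorname{Var}(\bar L_1\mid H_\ell)\le e^{(a_2-a_3)\ell},\qquad
\mathbb E\bar L_2\le\pi\{\pi_b>e^{-a_3\ell}\}+Q^\circ(L^\circ>e^{a_2\ell}).
$$

Thus $\mathbb E|\bar L-1|\le e^{(a_2-a_3)\ell/2}+2\mathbb E\bar L_2$ is exponentially small. Moreover, $\psi^\circ(Q')=\sum_b\pi_b\psi^\circ(Q_{x^b})$ has mean $\psi^\circ(Q^\circ)$, and each coordinate has variance at most $\max_b\pi_b$.

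By (A.4) and the inequalities of Markov and Chebyshev, we can choose $(x^b)$ for each large $K$ so that $\|P'-P\|$ is exponentially small and $\psi^\circ(Q')\to\psi(Q)$. Lemma A.3 now gives an exact $\ell$-period explanation $\tilde Q$ of $P$, whose hidden variable has law $\pi$, with $\|\tilde Q-Q'\|\to0$. By Lemma A.2,

$$
\psi^\circ(\tilde Q)\to\psi(Q).\tag{A.5}
$$

Let $\tilde L(b,H_\ell)$ be the density of $\tilde Q$ with respect to $\pi\otimes P$. It satisfies the analogue of (A.2).

**Step 4: Embedding in the given confounder.** Fix $K$, and choose $u>0$ so small that $\mathrm{Ent}(\mathrm{Bernoulli}(u))+a_4<h$. Theorem A.1 gives an i.i.d. process $(\sigma_t,\zeta_t)=a(\bar U_t)$ with independent coordinates, where $\sigma_t\sim\mathrm{Bernoulli}(u)$ and $\zeta_t\sim\zeta$.

Put $s$ in a set $\mathcal B$ if $s-\max\{t\le s:\sigma_t=1\}$ is a positive multiple of $\ell$. Points of $\mathcal B$ are at least $\ell$ apart, and

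$$
\Pr(0\in\mathcal B)=\sum_{k\ge1}u(1-u)^{k\ell}\to\frac1\ell\quad\text{as }u\to0.
$$

To each $s\in\mathcal B$, attach the *block* $(s,s+\ell]$ and the label $b_s=(\zeta_{s-\ell+1},\dots,\zeta_s)$. Membership of $s$ in $\mathcal B$ and the label $b_s$ are functions of $\bar U_s$. Given $\sigma$, the labels are i.i.d. with law $\pi$.

We now couple these variables with $O$. Draw $\sigma$ and $O\sim P$ independently. Given both, draw the labels independently, with

$$
\Pr(b_s=b\mid\sigma,O)=\pi_b\,\tilde L(b,H_{s+\ell}).
$$

Condition on $\sigma$. For finite $\mathcal B'\subset\mathcal B$, the pair $(O,(b_s)_{s\in\mathcal B'})$ has density $\prod_{s\in\mathcal B'}\tilde L(b_s,H_{s+\ell})$ with respect to $P\otimes\pi^{\otimes\mathcal B'}$. The blocks are disjoint, and $\mathbb E_P[\tilde L(b,H_{s+\ell})\mid H_s]=1$. Integrating out the latest observations first, and then letting $\mathcal B'$ increase to $\mathcal B$, gives:

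1. The labels are i.i.d. with law $\pi$.
2. For $s\in\mathcal B$, the pair $(b_s,H_{s+\ell})$ has law $\tilde Q$.
3. Given $H_{t-1}$ and all labels, $O_t$ follows the kernel of $\tilde Q$ given $b_s$ if $t\in(s,s+\ell]$. It follows the kernel of $P$ if $t$ lies in no block.
4. The law of $H_t$ given all labels depends only on the blocks with $s<t$ and their labels.

By property 1, the process $(\sigma,b)$ has the same law as the one computed from $U$. We may therefore draw $U$ from its conditional law given $(\sigma,b)$, conditionally independently of $O$. All operations commute with time shifts, so $(U,O)$ is stationary with marginals $\nu$ and $P$.

The kernel in property 3 is now the law of $O_t$ given $(U,H_{t-1})$. It is a function of $(\bar U_t,H_{t-1})$, so its treatment marginal is $e_t^*$. Hence Assumption 3 holds. Property 4 shows that $U$ is exogenous.

Finally, evaluate (1) by conditioning on $\sigma$. The window $\{1,\dots,M\}$ lies in a segment of a block with probability

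$$
\omega=\Pr(0\in\mathcal B)\,nK(n-M+1),
$$

and all such positions are equally likely. By properties 2 and 3, their contribution to $\theta$ is $\omega\,\psi^\circ(\tilde Q)$. At any other position, $\mathbb E[R_M^*Y_M\mid\sigma]\in[0,1]$, because $\mathbb E[R_M^*\mid\sigma]=1$. Thus

$$
|\theta-\psi^\circ(\tilde Q)|\le1-\omega.
$$

Let $u\to0$ and then $K\to\infty$. Then $1-\omega\to(M-1)/n$, and (A.5) proves (b). The remaining assertions follow from (a), (b) and the convexity of $\Theta_n(h)$. ∎

## C Proof of Theorem 2

### C.1 Proof of part (a)

Put $I_W=I(\bar U_0;W_0\mid H_{-1})$ and $I_Z=I(\bar U_0;Z_0\mid H_{-1},W_0)$. Lemma A.1 gives $I_W+I_Z\le h$. Define

$$
x_j=\prod_{i=1}^j\frac{de_i}{de_i^*}(W_i),\qquad D_j=\mathbb E[v_j\mid H_{j-1},\bar U_j,W_j]-m_j.
$$

Then $R_j^*=R_jx_j$, $\mathbb Ex_j=1$ and $-\mathbb E\log x_j=jI_W$. Since $v_j\in[0,1]$, Pinsker's inequality gives $\mathbb ED_j^2\le I_Z/2$.

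With $R_0^*=1$, we have $\Psi=\mathbb Ev_0$, $\mathbb E[R_j^*m_j]=\mathbb E[R_{j-1}^*v_{j-1}]$ and $\mathbb E[R_jD_j]=0$. Telescoping gives

$$
\theta-\Psi=\sum_{j=1}^M\mathbb E[R_j^*(v_j-m_j)]=\sum_{j=1}^M\mathbb E[R_j(x_j-1)D_j].
$$

For $|D|\le1$, direct maximization yields

$$
\sup_{x>0}\{(x-1)D-2(x-1-\log x)\}=-D-2\log(1-D/2)\le D^2/2.
$$

Applying this to $\pm D_j$, and using $R_j\le\delta^{-M}$, we obtain

$$
|\theta-\Psi|\le\delta^{-M}\sum_{j=1}^M(2jI_W+I_Z/4)\le M(M+1)\delta^{-M}h.\qquad∎
$$

### C.2 Proof of part (b)

The $\sigma$-field of $\mathcal W$ is countably generated. There is therefore a set $E$ such that $\alpha_t=1_E(W_t)-e_t(E)$ satisfies $\mathbb E[\alpha_0^2G_0^2]>0$. Put $\beta_t=\pm\alpha_tG_t$. Both variables are bounded, with $\mathbb E[\alpha_t\mid H_{t-1}]=0$ and $\mathbb E[\beta_t\mid H_{t-1},W_t]=0$.

For small $\eta>0$, draw signs $V_t$ independently given $O$, with

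$$
\Pr(V_t=v\mid O)=\{1+\eta v(\alpha_t+\beta_t)\}/2.
$$

Given $(\bar V_{t-1},H_{t-1})$, the sign $V_t$ is fair, so $V$ is i.i.d. Given $(\bar V_t,H_{t-1})$, Bayes' rule shows that $W_t$ has density $1+\eta V_t\alpha_t$ with respect to $e_t$. Thus Assumption 3 holds with $V$ as the confounder. Moreover,

$$
\mathbb E[(1+\eta V_t\alpha_t)^{-1}\mid O]=1-\frac{\eta^2\alpha_t\beta_t}{1-\eta^2\alpha_t^2}.
$$

Since $\mathbb E[R_MY_M\mid H_j]=R_jv_j$ and $\mathbb E[R_jm_j\alpha_j\beta_j]=0$, the effect in this model is

$$
\theta^V=\Psi-\eta^2\sum_{j=1}^M\mathbb E[R_j(v_j-m_j)\alpha_j\beta_j]+O(\eta^4)
=\Psi\mp\eta^2\,\mathbb E[\alpha_0^2G_0^2]+O(\eta^4).
$$

Fix $\eta$ small enough that the two choices of sign give values on opposite sides of $\Psi$. By Theorem 1(a), both belong to $\Theta_n(\log2)$ for every $n$. Mixing with the trivial explanation shows that

$$
\Psi+\min(1,h/\log2)(\theta^V-\Psi)\in\Theta_n(h)\quad\text{for every }n.
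$$

Theorem 1 and convexity complete the proof. ∎

## D Proofs for Section 3.3

### D.1 Proof of Proposition 1

Mixing explanations shows that $\bar\tau_n$ is concave on $[0,\infty)$. It is also bounded and nondecreasing, so it has a nonnegative supergradient at each $h>0$. Hence

$$
\bar\tau_n(h)=\inf_{\lambda\ge0}\Big[\lambda h+\sup_{Q:\,J(Q)<\infty}\{c^\top\psi(Q)-\lambda J(Q)/n\}\Big].
$$

It remains to show that

$$
\sup_{Q:\,J(Q)<\infty}\{c^\top\psi(Q)-\lambda J(Q)/n\}=\mathbb E\,\phi_\lambda(H_0,p_0).\tag{A.6}
$$

Value and cost are the expectations of their conditional versions given $H_0$. The left side is therefore at most the right side.

For the converse, any hidden variable can be written as a function of a uniform variable that carries no further information about the data. We may thus take $\xi$ uniform on $[0,1]$ in every conditional explanation. Kernels and densities can be chosen jointly measurably in the underlying law, so the constraints and objective are Borel in $(H_0,Q)$.

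The supremum of a Borel function over the sections of a Borel set is universally measurable and admits universally measurable $\varepsilon$-optimal selections (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). Take such a selection, and replace it by the trivial explanation wherever its cost exceeds a large constant. Integrating over $H_0$ gives a finite-cost explanation with $\xi$ independent of $H_0$. Letting the constant grow and $\varepsilon\to0$ proves (A.6). ∎

### D.2 Proof of Corollary 1

Fix $H_0$, write $p=p_0$, and let $\Delta(q)$ be the numerator in the definition of $\kappa$. Then

$$
\int m_q\,dF=\int m_p\,dF+\mathbb E_q[\rho_1\{Y_1-m_p(W_1)\}]+\Delta(q).
$$

The middle term is linear in $q$ and vanishes at $p$. By Step 1 of Appendix B.2, it suffices to consider finite mixtures $p=\sum_x\mu(x)q_x$ with $q_x\in\mathcal Q(p)$. Hence

$$
\phi_\lambda(H_0,p)-\int m_p\,dF=\sup\sum_x\mu(x)\{\Delta(q_x)-\lambda\,\mathrm{KL}(q_x\,\|\,p)\}.
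$$

This is zero if $\Delta(q)\le\lambda\,\mathrm{KL}(q\,\|\,p)$ throughout $\mathcal Q(p)$. If some $q$ violates the inequality, give it weight $\varepsilon$, and give the remaining weight to $(p-\varepsilon q)/(1-\varepsilon)$. The latter law has density $1+O(\varepsilon)$ with respect to $p$. It lies in $\mathcal Q(p)$ for small $\varepsilon$ and contributes $O(\varepsilon^2)$, so the supremum is positive.

By (A.6), the inequality $\bar\theta(h)\le\Psi+\lambda h$ therefore holds for all finite $h$ if and only if $\lambda\ge\kappa$. Since $\bar\theta$ is concave and $\bar\theta(0)=\Psi$, its slope at zero is $\kappa$. ∎

### D.3 Proof of Theorem 3

Fix a refining sequence of finite partitions that generates the $\sigma$-field of $O_1$. Enumerate as $k_1,k_2,\dots$ all kernels whose $\mu_0$-density is proportional to a positive rational-valued function of the cells, in one partition, of the next observation and finitely many previous ones.

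We first show that

$$
\inf_i\mathbb E\,\mathrm{KL}\{P(O_1\in\cdot\mid H_0)\,\|\,k_i\}=0.
$$

The finite quantity in Assumption 4 is the divergence of the law of $H_1$ from the product of the law of $H_0$ and $\mu_0$. It is the increasing limit of the divergences restricted to finite partitions of finite windows. Each restricted divergence is the expected log density of a histogram kernel, and it can be approximated using the $k_i$. This proves the claim.

Let $\hat k_t$ be the Bayesian predictive kernel for $O_t$ under prior weights $2^{-i}$. The mixture likelihood is at least $2^{-i}$ times that of $k_i$. Therefore, for each $i$,

$$
\sum_{t=1}^T\mathbb E\,\mathrm{KL}\{P(O_t\in\cdot\mid H_{t-1})\,\|\,\hat k_t\}
\le T\,\mathbb E\,\mathrm{KL}\{P(O_1\in\cdot\mid H_0)\,\|\,k_i\}+C_i,
$$

where $C_i$ accounts for the prior weight and the initial periods. By Pinsker's inequality, the average expected total variation error tends to zero.

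To enforce overlap, let $F^\vee$ be the least measure that dominates all the interventions. Replace the treatment marginal $\hat e_t$ by the normalization of $\hat e_t\vee\delta F^\vee$, keeping the kernel of $Z_t$. Since $\delta F^\vee\le e_t$, the added mass is at most $\|\hat e_t-e_t\|$. The error thus at most doubles, and overlap holds with constant $\delta/2$.

Define $\hat p_t$ by composing these modified kernels over the next $n$ periods. Coupling step by step gives

$$
\frac1T\sum_{t=1}^T\mathbb E\|\hat p_t-p_t\|\to0.
$$

Lemmas A.2 and A.3, applied in both directions, show that

$$
|\phi_\lambda(H_t,\hat p_t)-\phi_\lambda(H_t,p_t)|\le C\|\hat p_t-p_t\|^{1/6},
$$

where $C$ does not depend on $\lambda$ or $t$. By the ergodic theorem, $T^{-1}\sum_t\phi_\lambda(H_t,\hat p_t)\to\mathbb E\,\phi_\lambda(H_0,p_0)$ in probability for each $\lambda$. The filled-in initial values affect the outcome function in only finitely many terms.

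Finally, $|\phi_\lambda|\le\sum_k|c_k|$, so both infima can be restricted to $\lambda\le2\sum_k|c_k|/h$. Because $\phi_\lambda$ is nonincreasing in $\lambda$, restricting further to a finite grid of mesh $\varepsilon/h$ changes each infimum by at most $\varepsilon$. Proposition 1 completes the proof. ∎

## E Proof of Theorem 4

### E.1 Proof of part (a)

Assume $h<\infty$. By conditional independence across pixels, $e_i^*$ is also the law of $W_i$ given $(\mathcal P_i,\bar U_t)$. Hence

$$
e_i=\mathbb E[e_i^*\mid\mathcal P_i]\ge\delta F,\qquad\mathbb E\,\mathrm{KL}(e_i^*\,\|\,e_i)=I(\bar U_t;W_i\mid\mathcal P_i).
$$

Order the cells lexicographically, with time first. If $i<i'$, then $\mathcal P_{i'}$ contains both $\mathcal P_i$ and $W_i$. For a finite-valued stationary coding $A$ of the confounder and a cube $\Lambda$, the conditional entropies therefore telescope:

$$
|\Lambda|\,I(A_0;W_0\mid\mathcal P_0)\le\sum_{i\in\Lambda}I(A_\Lambda;W_i\mid\mathcal P_i)\le\mathrm{Ent}(A_\Lambda).
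$$

As in Lemma A.1, it follows that $\mathbb E\,\mathrm{KL}(e_i^*\,\|\,e_i)\le h$.

Let $f=de_i^*/de_i$. The two weights satisfy $\rho_i=\rho_i^*f(W_i)$. By the inequalities of Pinsker and Jensen,

$$
\mathbb E|\rho_i^*-\rho_i|=\mathbb E\int|1-f|\,dF\le\delta^{-1}\,\mathbb E\int|1-f|\,de_i\le\delta^{-1}\sqrt{2h}.
$$

All weights are at most $\delta^{-1}$. Replacing the factors in the product over $D$ one at a time gives the result. ∎

### E.2 Proof of part (b)

Divide each row of pixels into runs of length $r$, using one uniformly random offset common to all rows and periods. Give each run in each period an independent fair sign $V$. Let $U_i$ record this sign and the position of $i$ in its run. This field is stationary and has entropy $(\log2)/r$ per cell.

Put $\eta=1/(2\sqrt r)$. Given $U$, draw treatments in $\{-1,1\}$ independently, with $\Pr(W_i=w\mid U)=(1+\eta Vw)/2$. Let $D=\{0\}$, let $F$ be the point mass at 1, and let $Y$ be the outcome in cell 0. Overlap holds with $\delta=1/4$.

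Let $S$ be the sum of the treatments in a run. Given the run and its treatments, the probability that $V=1$ is

$$
g(S)=\frac1{1+e^{-\lambda S}},\qquad\lambda=\log\frac{1+\eta}{1-\eta}\in[2\eta,3\eta].
$$

In the first model, every outcome in a run equals $1\{V=1\}$. In the second, every outcome equals $1\{\epsilon\le g(S)\}$, with an independent uniform $\epsilon$ for each run and period. The two models have the same observed law.

In the first model, $\theta=1/2=\mathbb E\,g(S)$. In the second, the intervention raises $S$ by 2 when $W_0=-1$. The two values therefore differ by

$$
\mathbb E\big[1\{W_0=-1\}\{g(S+2)-g(S)\}\big].
$$

We have $\mathbb ES^2=r+r(r-1)\eta^2\le5r/4$. Hence the event $\{W_0=-1,\ |S|\le3\sqrt r\}$ has probability at least $1/2-5/36>1/3$. On this event, $\lambda|x|\le15/2$ for all $x\in[S,S+2]$. The increment of $g$ is then at least an absolute constant times $\lambda\ge r^{-1/2}$. The increment is nonnegative elsewhere, so the difference is at least $c_0\sqrt h$. ∎
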